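# CTI: Certified Trigger Inversion and the Cubic Cost of Detecting Noise-Robust Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor trigger that does not survive Gaussian noise can be disabled by smoothing the classifier. Xiang, Xiong and Li showed that some of the triggers that do survive can be detected with a guarantee. We determine the computational cost of detecting all of them. Let $d$ be the input dimension, and let $R$ be the largest allowed $\ell_2$ trigger norm divided by the noise level. Our detector, *certified trigger inversion* (CTI), uses only the predicted labels of an arbitrary classifier. In time $\mathrm{poly}(d)\,e^{O(R^3\log 2R)}$, it finds a trigger whose success rate under noise is within any fixed $\varepsilon$ of the best in the $\ell_2$ ball. For a general convex trigger family, such as an $\ell_\infty$ ball, it takes time $\mathrm{poly}(d)\,e^{O(R^4)}$. Both powers of $R$ are optimal, even for detectors that read the weights: the power 3 under the tensor PCA conjecture, and the power 4 under the randomized Exponential Time Hypothesis.

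## 1 Introduction

A backdoored classifier behaves normally until its input carries a trigger, and then predicts a class chosen by the attacker. The user of such a model would like an inspection that provably finds the backdoor. In general this is impossible [1], but the obstruction relies on fragile triggers, which test-time noise removes.

The certified backdoor detector (CBD) of Xiang, Xiong and Li [2] addresses triggers that survive noise. Suppose that a trigger of norm $\Delta$ works with probability $\pi$ under noise $\mathcal N(0,\sigma^2I)$. With detection threshold $s_0$, CBD certifies detection if

$$\Delta/\sigma<\Phi^{-1}(\pi)-\Phi^{-1}(s_0),\tag{1}$$

where $\Phi$ is the Gaussian CDF. With $K$ classes, $s_0\ge1/K$. For ten classes and $\pi=0.99$, the certificate therefore ends at about $\Delta=3.6\sigma$, however much the defender computes. The authors of [2] name larger triggers as an open direction, and they note that certifying trigger reverse engineering appears difficult.

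We ask what it costs to find *every* noise-robust backdoor of norm at most $R\sigma$. The natural guess is $e^{\Theta(R^2)}$, because importance sampling evaluates any given trigger from that many noisy copies of clean inputs. Under standard complexity assumptions this guess is wrong, and the correct answer depends on the shape of the trigger family. Our contributions are as follows.

- We give a certified algorithm for trigger reverse engineering that assumes nothing about the model, its training or the data. Every attack in the trigger family is either detected or has a certified bound on its success against the smoothed model.
- We bound the running time by $\mathrm{poly}(d)\,e^{O(R^3\log 2R)}$ for $\ell_2$ balls and by $\mathrm{poly}(d)\,e^{O(R^4)}$ for convex families.
- We prove matching conditional lower bounds. In particular, under the tensor PCA conjecture, the largest $\ell_2$ norm that can be completely audited in polynomial time is $\sigma(\log d)^{1/3+o(1)}$.

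## 2 Related Work

**Backdoor Detection Methods.** Most detectors search for a trigger by local optimization [3], sometimes on a smoothed model [4]. A failed search proves nothing. Pham and Sun [5] verify the absence of small patch triggers from the weights, and Hwang and Seok [6] study the query complexity of backdoor recovery. Other certificates concern poisoned training samples [7] or training procedures controlled by the defender [8, 9].

**Certificates for Smoothed Classifiers.** Condition (1) comes from the Neyman–Pearson argument of Cohen et al. [10]. Mohapatra et al. [11] improve that argument with gradients. They also observe that derivatives of all orders determine the smoothed classifier, but this gives no efficient way to maximize it. De, Mossel and Neeman [12] obtain dimension-free query bounds for a related Gaussian problem, using a search over a doubly exponential net. We know of no earlier matching time bounds for maximizing a smoothed classifier.

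**Undetectable Backdoors.** Backdoors can be hidden in several architectures [1, 13, 14]. Our lower bounds address a quantitative question: how small can a noise-robust trigger be while remaining hard to detect?

**Techniques.** Our responder (Sec. 3.4) adapts weighted majority [15], as used to answer adaptive queries in [16, 17], together with the random projection hashing of [18]. Our interpolation identity is the usual one in Stein's method [19]. The gain from matching second moments parallels Fathi's higher-order Stein kernels [20], and our updates are relaxation steps [21]. The new ingredient is a quadratic separating inequality that needs much less information about the trigger than a linear one.

## 3 Detection Method

### 3.1 Problem Definition

**Threat Model.** The attacker supplies an arbitrary measurable classifier $f:\mathbb R^d\to\{1,\dots,K\}$. An attack consists of a target $t$ and a trigger $x\mapsto x+v$. The vector $v$ lies in a known compact convex set $V$ whose elements have Euclidean norm at most $\Delta$. We put $R=\max\{1,\Delta/\sigma\}$. Sample-specific triggers are discussed in Sec. 4.

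**Goal of Complete Detection.** The defender can evaluate $f$ and sample clean inputs from a distribution $\mu$, for example the uniform distribution on a validation set. It must decide whether any attack has a high success rate under noise.

We count an arithmetic operation, a random draw, an evaluation of $f$ and a projection onto $V$ as one step each. Unmarked norms are Euclidean or Frobenius norms, and $Z$ is a standard Gaussian vector.

### 3.2 Overview of CTI Detection

**Key Intuition.** A noisy copy $Y\sim\mathcal N(v,\tau\sigma^2I)$ of the best trigger can be guessed at cost about $e^{R^2/\tau}$. We show that a similar cost buys a long adaptive sequence of statistics of $Y$, each accurate to a constant number of its standard deviations.

These statistics let us separate $v$ from a poor candidate. A linear separating inequality has error about $R\sqrt\tau$, which requires $\tau\approx R^{-2}$ and gives the power 4. A quadratic inequality cancels the leading noise term and has error about $R\tau$. Then $\tau\approx R^{-1}$ suffices, which gives the power 3. Quadratic inequalities are nonconvex in the trigger, but they are linear in the moments of a *Gaussian distribution over triggers*. We therefore search over Gaussians.

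**Outline of CTI Detection Procedure.** A search routine asks for statistics of $Y$, and a responder guesses the answers. Many independent runs produce a list of candidates, which are then tested directly on the model.

### 3.3 Definition of TDP

As in [2], write $p_t(x)=\mathbb P(f(x+\sigma Z)=t)$.

**Definition 3.1 (Triggered Dominant Probability (TDP)).** The success rate of an attack and the TDP of a classifier are

$$P_t(v)=\mathbb E_{x\sim\mu}\,p_t(x+v),\qquad s_V(f)=\max_t\max_{v\in V}P_t(v).$$

> **Remarks:** If $V=\{0\}$ and $\mu$ is uniform on one sample per class, this is the local dominant probability of [2]. For general $V$, it is the success rate of the strongest attack.

Rescale so that $\sigma=1$. Fix $t$ and set

$$g(z)=\mathbb P_{x\sim\mu}(f(x+z)=t),\qquad G_s(u)=\mathbb E\,g(u+\sqrt sZ),\qquad G=G_1=P_t.$$

Let $v$ maximize $G$ on $V$, and let $Y\sim\mathcal N(v,\tau I)$ for a parameter $\tau\le1/2$.

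**Definition 3.2 (Concentrated Query).** A query is a pair $(F,r)$, where $r>0$ and $F$ is a randomized map from $\mathbb R^d$ to a Euclidean space. It is *valid* if $\mathbb E\|F(Y)-\mathbb EF(Y)\|^2\le r^2$. An answer is *correct* if it is within $\kappa r$ of $\mathbb EF(Y)$, where $\kappa=300$.

**Definition 3.3 (Interpolated Gradient).** For $m\in\mathbb R^d$, $\Sigma\succeq0$ and $\xi\sim\mathcal N(0,\Sigma)$, let

$$\psi(y)=\int_0^1\mathbb E\,\nabla G_{1-\theta^2\tau}\Big(m+\theta(y-m)+\sqrt{1-\theta^2}\,\xi\Big)\,d\theta .$$

> **Remarks:** Both $\psi(y)$ and its Jacobian $\nabla\psi(y)$ have unbiased estimators with mean squared error at most $\tau^2$ that take $\mathrm{poly}(d,1/\tau)$ steps (App. A.1). Inside queries, $\psi$ and $\nabla\psi$ stand for these estimators.

### 3.4 CTI Detection Procedure

**Search over the ball of radius $\Delta$.** Put $\gamma=\varepsilon^2/(256R)$ and $\tau=\gamma/\kappa^2$. The state is a point $(m,M)$ of the convex set

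$$\mathcal C=\{(m,M):M\succeq mm^\top,\ \operatorname{tr}M\le\Delta^2\},$$

initially $(0,0)$. In each of $\lceil600R^6/\gamma^2\rceil$ rounds, set $\Sigma=M-mm^\top$ and form a quadratic polynomial $q$ as follows.

- **Case A: $\|\Sigma\|_{\rm op}>2\gamma$.** Let $e$ be a top unit eigenvector of $\Sigma$. Query $(y\mapsto\langle e,y\rangle,\sqrt\tau)$ and receive $\hat c$. Put $q(u)=-(\langle e,u\rangle-\hat c)^2$.
- **Case B: $\|\Sigma\|_{\rm op}\le2\gamma$.** Draw $W\sim\mathcal N(m,\Sigma)$ and record its projection onto $V$ as a candidate. Query $(\nabla\psi,3\sqrt\tau)$ and receive $\hat B$. Then query $(y\mapsto\psi(y)-\hat B(y-m),\,4\kappa\tau)$ and receive $\hat b$. Put $q(u)=\langle\hat b,u-m\rangle+(u-m)^\top\hat B(u-m)$.

Write $q(u)=q_0+\langle q_1,u\rangle+u^\top q_2u$ with $q_2$ symmetric. Add $\frac{\gamma}{144R^2}(q_1,q_2)$ to the state and project onto $\mathcal C$.

**Search over a general convex family.** Put $\tau=(\varepsilon/(16\kappa R))^2$ and $\Sigma=0$, and start at any $m\in V$. In each of $\lfloor256R^2/\varepsilon^2\rfloor+1$ rounds, record $m$ as a candidate, query $(\psi,2\sqrt\tau)$ and receive $\hat a$. Replace $m$ by the projection of $m+\varepsilon\hat a/16$ onto $V$.

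**Responder.** Let $n$ bound the number of queries. Put $L=\lceil25R^2/\tau\rceil$, $\beta=L/(n+L)$ and $J=\lceil18\ln 2n\rceil$.

The responder keeps a list of *filters* $(F,h,b)$, initially empty. A point $y$ passes a filter if a fresh evaluation gives $h(F(y))=b$, and otherwise passes with probability $1/2$. Let $\nu$ be the law of a draw from $\mathcal N(0,\tau I)$ conditioned on passing every filter.

On a query $(F,r)$, the responder tosses a coin with heads probability $\beta$ until it sees tails or has $L$ filters. For each head it appends a filter $(F,h,b)$, where $b$ is a uniform bit and

$$h(u)=\Big\lfloor\frac{\langle Z,u\rangle}{100r}+U\Big\rfloor\bmod2,$$

with fresh $Z$ and $U\sim\mathrm{Unif}[0,1]$. It then evaluates $F$ at $J$ independent draws from $\nu$. It returns one of these values that is within $200r$ of more than half of them, or the first value if there is none.

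The detector has three steps.

**1)** For each $t$, run the appropriate search against the responder $\lceil4(50e/\beta)^L\ln(2/\alpha)\rceil$ times independently.

**2)** Estimate the success rates of all candidates to within $\varepsilon/4$, with total failure probability $\alpha/2$. Let $(\hat t,\hat v)$ have the largest estimate $\hat s$.

**3)** Raise an alarm if $\hat s$ exceeds a prescribed threshold $\rho$.

## 4 CTI Certification

Full proofs for this section and the next are in App. A.

**Theorem 4.1 (Trigger Inversion Guarantee).** Let $\varepsilon,\alpha\in(0,1)$. For every $f$ and $\mu$, with probability at least $1-\alpha$, CTI returns $\hat t$, $\hat v\in V$ and $\hat s$ such that

$$P_{\hat t}(\hat v)\ge s_V(f)-\varepsilon,\qquad|\hat s-s_V(f)|\le\varepsilon .$$

Its expected running time is $\mathrm{poly}(d,K,\log(2/\alpha))$ times

$$\exp\!\Big(O\Big(\frac{R^3}{\varepsilon^2}\log\frac{2R}{\varepsilon}\Big)\Big)\ \text{ for an }\ell_2\text{ ball},\qquad\exp\!\Big(O\Big(\frac{R^4}{\varepsilon^2}\Big)\Big)\ \text{ for a convex family}.$$

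*Proof (sketch).* Whenever the responder cannot predict an answer, a random filter has a constant chance of decreasing a nonnegative potential by a constant. The potential starts at $R^2/(2\tau)$, so few lucky guesses are needed. Given correct answers, each round either has a nearly optimal state or moves the state closer to the best trigger. ∎

**Corollary 4.2 (Detect or Disable).** With probability at least $1-\alpha$, all of the following hold.

1. CTI raises an alarm if some attack with $v\in V$ has $P_t(v)>\rho+\varepsilon$.
2. CTI raises no alarm if $s_V(f)\le\rho-\varepsilon$.
3. If there is no alarm, every attack with $v\in V$ succeeds on at most a $2(\rho+\varepsilon)$ fraction of $\mu$ against the smoothed classifier, which predicts $t$ when $p_t>1/2$ and otherwise abstains.

*Proof.* The first two claims follow from $|\hat s-s_V(f)|\le\varepsilon$. If there is no alarm, then $s_V(f)\le\rho+\varepsilon$, and Markov's inequality gives the third. ∎

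> **Remarks:** (1) (**Main Results**) The trigger norm no longer appears in the detection condition. It affects the running time, and it affects how low $\rho$ can be set, since benign models may have natural triggers.
>
> (2) The Neyman–Pearson lemma gives $P_t(v)\le\Phi(\Phi^{-1}(P_t(0))+\Delta/\sigma)$. Condition (1) is what results from using this worst-case bound in place of the TDP.
>
> (3) For a point mass $\mu$ at $x$, the same search approximates $\max_{\|v\|\le\Delta}p_t(x+v)$ for each $t$. Running it per sample covers every incorporation function $\delta$ with $\|\delta(x)-x\|\le\Delta$. It also verifies the robustness of any Gaussian-smoothed classifier completely, up to $\varepsilon$.

## 5 Limits of Certified Detection

We use two assumptions. The randomized Exponential Time Hypothesis (ETH) states that 3-SAT has no subexponential-time randomized algorithm. The second concerns the model of Richard and Montanari [22].

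**Conjecture 5.1 (Tensor PCA).** Let $N\in\mathbb R^{k\times k\times k}$ have independent standard Gaussian entries, and let $u$ be uniform on $\{\pm k^{-1/2}\}^k$. For all constants $C,\eta>0$, no randomized algorithm running in time $\exp(k^{1-\eta})$ distinguishes $N$ from $N+C\sqrt k\,u^{\otimes3}$ with error $o(1)$.

This agrees with the best known algorithms [23] and is supported by low-degree lower bounds [24].

**Theorem 5.2 (Optimality of the Exponents).** Fix $\eta>0$. Suppose that a randomized detector receives the weights of a binary classifier and distinguishes $s_V(f)\ge0.99$ from $s_V(f)\le0.51$ with probability at least $2/3$. It cannot run in time

- **(a)** $\mathrm{poly}(d)\exp(R^{3-\eta})$ for $\ell_2$ balls, under Conjecture 5.1;
- **(b)** $\mathrm{poly}(d)\exp(R^{4-\eta})$ for $\ell_\infty$ balls, under ETH;
- **(c)** $\mathrm{poly}(d)\exp(R^{8/3-\eta})$ for $\ell_2$ balls, under ETH.

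*Proof (sketch).* The model outputs the target whenever a polynomial in $k$ otherwise unused coordinates is large. A planted cubic form rises above the noise at $R\approx k^{1/3}$. A Max-Cut objective on a cube does so at $R\approx k^{1/4}$. Enforcing the cube by a quartic penalty instead requires $R\approx k^{3/8}$. ∎

> **Remarks:** (1) For fixed $\varepsilon$, CTI takes polynomial time on $\ell_2$ balls when $R=O((\log d/\log\log d)^{1/3})$. Padding the instances in (a) to dimension $\exp(k^{1-\eta})$ rules out polynomial time at $R=(\log d)^c$ for every $c>1/3$.
>
> (2) By (c), ETH alone refutes the guess $e^{O(R^2)}$.
>
> (3) The negative instances have no effective trigger. We do not claim that they resemble naturally trained networks.

## 6 Conclusion

Resilience to noise is enough to make every bounded backdoor detectable, in time polynomial in the dimension. Under the stated assumptions, the remaining cost is $\exp(R^{3+o(1)})$ for Euclidean triggers and $\exp(R^{4+o(1)})$ for general convex families. Our constants are far too large for deployment. The lower bounds indicate that complete detection of much larger triggers must use further properties of the model. Whether ETH alone implies the power 3 remains open.

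# Appendix

## A Proof of Theorems

Throughout, $\sigma=1$.

### A.1 Proof of Thm. 4.1

We use the Gaussian Poincaré inequality. If $X\sim\mathcal N(x,\Sigma)$ and $F$ is a Lipschitz map into a Euclidean space, then

$$\mathbb E\|F(X)-\mathbb EF(X)\|^2\le\|\Sigma\|_{\rm op}\,\mathbb E\|\nabla F(X)\|^2.\tag{2}$$

**Lemma A.1 (Guessing the Answers).** Suppose that a procedure makes at most $n$ queries, each of which is valid whenever all earlier answers were correct. Then all answers of the responder are correct with probability at least $\frac12(\beta/(50e))^L$. The responder makes at most $nJ(L2^L+1)$ evaluations of query maps in expectation.

*Proof.* Let $A(y)$ be the probability that $y$ passes all current filters. Since $A\ge2^{-L}$, rejection sampling from $\nu$ gives the stated cost. Define

$$\mathcal E=\frac{R^2}{2\tau}+\ln\mathbb EA(\sqrt\tau Z)-\mathbb E\ln A(Y).$$

Changing measure to the law of $Y$ and applying Jensen's inequality gives

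$$\ln\mathbb EA(\sqrt\tau Z)\ge\mathbb E\ln A(Y)-\frac{\|v\|^2}{2\tau}.$$

Thus $\mathcal E\ge0$ for every list of filters. Initially $\mathcal E=R^2/(2\tau)\le L/50$.

Consider appending $(F,h,b)$. Let $p$ and $p^*$ be the probabilities of $h(F(y))\ne b$ for $y\sim\nu$ and $y\sim\mathcal N(v,\tau I)$, respectively. We have $\ln(1-p/2)\le-p/2$, and $-\ln(1-x/2)\le x$ on $[0,1]$. Hence $\mathcal E$ decreases by at least $p/2-p^*$. Call the filter *useful* if $\mathcal E$ decreases by at least $1/50$.

Fix a valid query with mean $c=\mathbb EF(Y)$. Call the responder *ready* if $\mathbb P_{y\sim\nu}(\|F(y)-c\|>100r)<1/3$.

*Suppose that it is ready.* By Hoeffding's inequality, with probability at least $1-e^{-J/18}\ge1-1/(2n)$, more than half of the $J$ values are within $100r$ of $c$. Each of these values then qualifies as an answer, and every qualifying value is within $200r$ of one of them. So the answer is correct.

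*Suppose that it is not ready.* For a vector $u$, put $\omega=\langle Z,u-c\rangle/(100r)$. Averaging over the shift $U$ gives $\mathbb P_h(h(u)\ne h(c))=\mathbb E\operatorname{dist}(\omega,2\mathbb Z)$. Moreover,

$$\frac{1-\cos\pi\omega}{\pi}\le\operatorname{dist}(\omega,2\mathbb Z)\le|\omega|.$$

The probability is therefore at most $\|u-c\|/(100r)$. When $\|u-c\|>100r$, it is at least $(1-e^{-\pi^2/2})/\pi>0.3$. For $b=h(c)$, this gives $\mathbb E_hp^*\le0.01$ and $\mathbb E_hp\ge0.1$.

The variable $p/2-p^*$ is at most $1/2$ and has mean at least $0.04$. It is thus at least $0.02$ with probability at least $0.04$. Since the random bit equals $h(c)$ with probability $1/2$, a random filter is useful with probability at least $1/50$. In particular, after $L$ useful filters the responder must be ready, because $\mathcal E$ cannot decrease further.

Call a run *ideal* if the responder appends a useful filter whenever it is not ready, and answers at once and correctly whenever it is ready. An ideal run has at most $L$ steps of the first kind and $n$ of the second. Given an ideal past, these have conditional probabilities at least $\beta/50$ and $(1-\beta)(1-1/(2n))$, respectively. By induction on the remaining steps, the run is ideal with probability at least

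$$(\beta/50)^L(1-\beta)^n\Big(1-\frac1{2n}\Big)^n\ge\frac12\Big(\frac\beta{50e}\Big)^L.$$

Here we used $(1-\beta)^n=(1+L/n)^{-n}\ge e^{-L}$. ∎

**Lemma A.2 (Interpolation).** Everywhere, $\|\nabla G\|\le1$, $\|\psi\|\le1$, $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le2$. With $a=\mathbb E\psi(Y)$ and $B=\mathbb E\nabla\psi(Y)$,

$$G(v)-\mathbb EG(m+\xi)=\langle a,v-m\rangle-\langle B,\Sigma\rangle.\tag{3}$$

*Proof.* Parseval's identity for Hermite polynomials gives

$$\sum_{j\ge1}\frac{s^j}{j!}\|\nabla^jG_s(u)\|^2=\operatorname{Var}g(u+\sqrt sZ)\le\frac14.$$

For $s\ge1/2$, the first three derivatives of $G_s$ therefore have norms at most $1$, $2$ and $4$. Each differentiation of $\psi$ adds a factor $\theta$ inside the integral, and the stated bounds follow.

Put $u_\theta=m+\theta(v-m)+\sqrt{1-\theta^2}\,\xi$. The noise in $\theta Y$ has covariance $\theta^2\tau I$, so averaging over it turns $G_{1-\theta^2\tau}$ into $G$. Hence

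$$a=\int_0^1\mathbb E\nabla G(u_\theta)\,d\theta,\qquad B=\int_0^1\theta\,\mathbb E\nabla^2G(u_\theta)\,d\theta.$$

Gaussian integration by parts gives

$$\frac{d}{d\theta}\mathbb EG(u_\theta)=\langle\mathbb E\nabla G(u_\theta),v-m\rangle-\theta\langle\mathbb E\nabla^2G(u_\theta),\Sigma\rangle.$$

Integrating over $[0,1]$ proves (3). ∎

**Estimators.** Draw $\theta\sim\mathrm{Unif}[0,1]$, $x\sim\mu$, $\xi$ and $Z$ independently, and put $s=1-\theta^2\tau$. Let $\chi$ be the indicator of

$$f\big(x+m+\theta(y-m)+\sqrt{1-\theta^2}\,\xi+\sqrt sZ\big)=t.$$

Then $\chi Z/\sqrt s$ has mean $\psi(y)$, and the symmetric matrix $\chi\theta(ZZ^\top-I)/s$ has mean $\nabla\psi(y)$. Both have second moment $O(d^2)$. Averages of $O(d^2/\tau^2)$ copies thus have mean squared error at most $\tau^2$.

**Lemma A.3 (Search over the Ball).** The ball search satisfies the hypothesis of Lemma A.1. Conditional on all answers being correct, with probability at least $1/2$ it records a candidate $u$ with $G(u)\ge G(v)-\varepsilon/2$.

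*Proof.* *Validity.* The query in Case A has variance $\tau$. In Case B, (2) and Lemma A.2 give $\mathbb E\|\nabla\psi(Y)-B\|^2\le4\tau$. Including the estimation error, the first query has variance at most $4\tau+\tau^2\le9\tau$. A correct answer satisfies

$$\|\hat B-B\|\le3\kappa\sqrt\tau.\tag{4}$$

The second query has mean $b=a-\hat B(v-m)$. By (2) and (4), its variance is at most

$$\tau\,\mathbb E\|\nabla\psi(Y)-\hat B\|^2+\tau^2\le(5+9\kappa^2)\tau^2\le(4\kappa\tau)^2.$$

So it is valid, and a correct answer satisfies

$$\|\hat b-b\|\le4\kappa^2\tau=4\gamma.\tag{5}$$

*Separation.* Assume that all answers are correct, and let $W\sim\mathcal N(m,\Sigma)$. Call a round *good* if it is in Case B and $G(v)-\mathbb EG(W)\le\varepsilon/8$. We claim that in every other round,

$$q(v)-\mathbb Eq(W)\ge\gamma.\tag{6}$$

In Case A, $q(v)\ge-\kappa^2\tau=-\gamma$, while $\mathbb Eq(W)\le-e^\top\Sigma e<-2\gamma$.

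In Case B, the definition of $b$ and identity (3) give

$$\begin{aligned}q(v)-\mathbb Eq(W)&=\langle\hat b-b,v-m\rangle+\langle a,v-m\rangle-\langle\hat B,\Sigma\rangle\\&=G(v)-\mathbb EG(W)+\langle\hat b-b,v-m\rangle+\langle B-\hat B,\Sigma\rangle.\end{aligned}$$

Here $\|v-m\|\le2R$ and $\|\Sigma\|^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma\le2\gamma R^2$. By (4), (5) and $\kappa\sqrt\tau=\sqrt\gamma$, the last two terms have total absolute value at most

$$(8+3\sqrt2)\gamma R\le13\varepsilon^2/256\le\varepsilon/16.$$

If the round is not good, the whole expression is at least $\varepsilon/16\ge\gamma$. This proves (6).

*Progress.* In Case A, $|\hat c|\le2R$, so $\|(q_1,q_2)\|\le5R$. In Case B, $\|\hat B\|\le2$, $\|\hat b\|\le6R$ and $q_1=\hat b-2\hat Bm$, so $\|(q_1,q_2)\|\le12R$.

The left side of (6) equals the inner product of $(q_1,q_2)$ with $(v,vv^\top)-(m,M)$. Also, $(v,vv^\top)\in\mathcal C$, so projection does not increase the distance to this point. A round that is not good therefore decreases the squared distance by at least

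$$\frac{2\gamma^2}{144R^2}-\frac{\gamma^2}{144R^2}=\frac{\gamma^2}{144R^2}.$$

The projection is a semidefinite program. In polynomial time we can find a point of $\mathcal C$ close enough to it to retain half of this decrease. The initial squared distance is at most $2R^4$, so the first good round is preceded by at most $576R^6/\gamma^2$ others. A good round thus occurs.

*Rounding.* Consider the first good round. The recorded draw $W$ affects no query, so conditioning on the answers leaves its law unchanged. We have $\mathbb E\|W\|\le\sqrt{\operatorname{tr}M}\le\Delta$, and (2) gives $\operatorname{Var}\|W\|\le2\gamma$. The projection $W'$ of $W$ onto $V$ therefore satisfies

$$\mathbb E\|W-W'\|=\mathbb E(\|W\|-\Delta)_+\le\sqrt{2\gamma}\le\varepsilon/8.$$

Since $G$ is 1-Lipschitz, the nonnegative variable $G(v)-G(W')$ has mean at most $\varepsilon/4$. Markov's inequality completes the proof. ∎

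**Lemma A.4 (Search over a Convex Family).** All queries of the convex search are valid. If all answers are correct, it records a candidate $m$ with $G(m)\ge G(v)-\varepsilon/2$.

*Proof.* By (2), each query has variance at most $\tau+\tau^2\le4\tau$. A correct answer satisfies $\|\hat a-a\|\le\varepsilon/(8R)$, and so $\|\hat a\|\le2$.

If $G(v)-G(m)>\varepsilon/2$, then (3) with $\Sigma=0$ gives $\langle\hat a,v-m\rangle\ge\varepsilon/4$. The update then decreases $\|v-m\|^2$ by at least $\varepsilon^2/32-\varepsilon^2/64=\varepsilon^2/64$. Initially $\|v-m\|^2\le4R^2$, so this cannot happen in every round. ∎

*Proof of Thm. 4.1.* Take the target that attains $s_V(f)$. By Lemmas A.1, A.3 and A.4, each run records a candidate with success rate at least $s_V(f)-\varepsilon/2$ with probability at least $\frac14(\beta/(50e))^L$. Step 1 therefore finds one with probability at least $1-\alpha/2$. If step 2 also succeeds, then

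$$s_V(f)-\tfrac34\varepsilon\le\hat s\le s_V(f)+\tfrac14\varepsilon,\qquad P_{\hat t}(\hat v)\ge\hat s-\tfrac14\varepsilon.$$

By Hoeffding's inequality, step 2 takes $O(\varepsilon^{-2}\log(2N_{\rm c}/\alpha))$ evaluations for each of the $N_{\rm c}$ candidates. Up to polynomial factors, the total time is thus $\exp(O(L\log(2+n/L)))$.

For the ball, $L=O(R^3/\varepsilon^2)$ and $n=O(R^8/\varepsilon^4)$. For a convex family, $n\le L=O(R^4/\varepsilon^2)$. These give the two stated bounds. ∎

### A.2 Proof of Thm. 5.2

**The classifier.** Inputs are pairs $(x_0,z)\in\mathbb R\times\mathbb R^k$, and $\mu$ is uniform on the two points $(\pm(\Delta+3),0)$. Given a polynomial $p$ and a number $\theta_0$, let $f$ output class 1 if $x_0>0$ or $p(z)\ge\theta_0$, and class 2 otherwise. Write $v$ for the last $k$ coordinates of a trigger, and put

$$H(v)=\mathbb P(p(v+Z)\ge\theta_0).$$

If $H(v)\ge0.99$ for some allowed $v$, then $s_V(f)\ge0.99$. If $H(v)\le0.01$ for all allowed $v$, then $s_V(f)\le(1+\Phi(-3)+0.01)/2\le0.51$. By Chebyshev's inequality, it suffices to place the mean of $p(v+Z)$ at least ten standard deviations on the correct side of $\theta_0$.

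**Part (a).** Take $C=1100$ in Conjecture 5.1, and let $T$ be the observed tensor. Set

$$R=\Delta=k^{1/3},\qquad\theta_0=500,\qquad p(z)=k^{-3/2}\sum_{i,j,l\ \text{distinct}}T_{ijl}z_iz_jz_l .$$

If $S$ is a symmetric tensor that vanishes on repeated indices, then $S(v+Z,v+Z,v+Z)$ has mean $S(v,v,v)$ and variance

$$9\|S(v,v,\cdot)\|^2+18\|S(v,\cdot,\cdot)\|^2+6\|S\|^2.\tag{7}$$

Let $\lambda$ be the maximum of $S$ over triples of unit vectors. For $\|v\|\le R$, the mean is at most $\lambda k$ in absolute value. The variance is at most $\lambda^2(9R^4+18kR^2+6k^2)\le(6\lambda k)^2$.

Restrict $N$ to distinct indices. Its value on a fixed triple of unit vectors is a centered Gaussian of variance at most 1. The sphere has a $1/6$-net of size at most $13^k$, and the maximum over all triples is at most twice the maximum absolute value over the net. Since $2\cdot13^{3k}e^{-8k}=o(1)$, this maximum is at most $8\sqrt k$ with probability $1-o(1)$. Symmetrizing does not increase it.

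On this event, the part of $p$ coming from $N$ has $\lambda\le8/k$. For all $\|v\|\le R$, it has mean in $[-8,8]$ and standard deviation at most $48$. So if $T=N$, then $H\le0.01$ on the ball.

In the planted case, take $v=Ru$. The planted part of $p$ has mean $1100(1-1/k)(1-2/k)$. Its tensor has Frobenius norm at most $1100/k$, so by (7) its standard deviation is $O(R^2/k)=o(1)$. For large $k$, the variable $p(v+Z)$ has mean at least $1090$ and standard deviation at most $49$. Hence $H(v)\ge0.99$.

The assumed detector, repeated $k$ times, would therefore solve tensor PCA with error $o(1)$ in time $\mathrm{poly}(k)\exp(k^{1-\eta/3})$. This contradicts Conjecture 5.1.

**The Max-Cut instances.** For a graph $([k],E)$, let $Q(x)=-\sum_{ij\in E}x_ix_j$ and $Q^*=\max_{x\in\{\pm1\}^k}Q(x)$. We use the following standard consequence of sparsification [25], quasilinear PCPs [26] and the reduction to bounded-degree Max-Cut [27].

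*Under ETH, there are constants $D\ge1$ and $\zeta\in(0,1]$ with this property. For every $\eta>0$, no randomized algorithm running in time $\exp(k^{1-\eta})$ can, given a graph of maximum degree $D$ and a number $q$, distinguish $Q^*\ge q$ from $Q^*\le q-\zeta k$.*

**Part (b).** Let $a=(C/k)^{1/4}$ for a large constant $C$. Set

$$V=[-a,a]^{k+1},\qquad p(z)=Q(z/a),\qquad\theta_0=q-\zeta k/2 .$$

The mean of $p(v+Z)$ is $Q(v/a)$. Since $Q$ is multilinear, the maximum of this mean over the cube is $Q^*$. The variance is

$$\frac{\|\nabla Q(v/a)\|^2}{a^2}+\frac{|E|}{a^4}\le\frac{D^2k^{3/2}}{\sqrt C}+\frac{Dk^2}{C}\le\Big(\frac{\zeta k}{20}\Big)^2$$

when $C$ is large enough. The detector thus distinguishes the two Max-Cut cases. Since $R=a\sqrt{k+1}=\Theta(k^{1/4})$, part (b) follows.

**Part (c).** Let $U(x)=\sum_i(x_i^2-1)^2$, and let $y\in\{\pm1\}^k$ be a sign vector of $x\in\mathbb R^k$. Then $\|x-y\|^2\le U(x)$. The adjacency matrix has operator norm at most $D$, so

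$$Q(x)\le Q(y)+D\sqrt{kU(x)}+DU(x)/2.$$

With $\Lambda=1+D/2+D^2/(2\zeta)$, it follows that

$$Q(x)-\Lambda U(x)\le Q^*+\zeta k/2-U(x).\tag{8}$$

Let $a=(C/k)^{1/8}\le1$ for a large constant $C$. Set $R=\Delta=a\sqrt k$, $\theta_0=q-\zeta k/4$ and

$$p(z)=Q(z/a)-\Lambda\sum_i\Big(\frac{z_i^4-6z_i^2+3}{a^4}-\frac{2(z_i^2-1)}{a^2}+1\Big).$$

The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(v_i+Z_i)=v_i^j$. Hence, with $x=v/a$, the mean of $p(v+Z)$ is $Q(x)-\Lambda U(x)$.

The summands are independent, with variances $O((1+v_i^6)/a^8)$. The quadratic term has variance at most $(D^2\|v\|^2+Dk)/a^4$. Also,

$$\sum_iv_i^6\le a^6\Big(\sum_ix_i^4\Big)^{3/2}\le a^6\big(2k+2U(x)\big)^{3/2}.$$

With an implied constant depending only on $D$ and $\zeta$, we obtain

$$\operatorname{Var}p(v+Z)=O\Big(\frac k{a^8}+\frac{(k+U(x))^{3/2}}{a^2}\Big)=O\Big(\frac1C+k^{-1/4}\Big)\,(k+U(x))^2 .$$

For large $C$ and $k$, the standard deviation is therefore at most $\zeta(k+U(x))/40$.

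If $Q^*\ge q$, take $x$ to be an optimal sign vector. Then $\|v\|=R$, $U(x)=0$, and the mean exceeds $\theta_0$ by at least $\zeta k/4$. If $Q^*\le q-\zeta k$, then by (8) the mean is below $\theta_0$ by at least $\zeta k/4+U(x)$ for every $v$. Both margins are at least ten standard deviations. Since $R=\Theta(k^{3/8})$, part (c) follows. ∎
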